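# PAC Certification with Reused Samples: Which Pairings of States and Disturbances Suffice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested PAC guarantee says that, for most states, a computed certificate holds for most disturbances. Known proofs for black-box systems draw new disturbances at every state, because reuse makes the sampled constraints dependent. This paper asks which patterns of reuse preserve the guarantee. We consider convex scenario programs in $m$ variables whose constraints pair independent states and disturbances along an arbitrary graph fixed in advance. For the complete bipartite graph, the classical scenario sample size for each pool suffices. For a general graph, the answer is given by one maximum-flow value, its *capacity*. When the risk levels and the confidence parameter $\delta$ are at most $1/2$, capacity of order $m+\ln(1/\delta)$ is sufficient for all such programs and necessary in the worst case, with no logarithmic gap. When the capacity is large compared with $m$, we determine the exponent of the worst-case failure probability to first order. We also characterize, up to constants, the graphs that guarantee a small joint violation probability. The results extend to any fixed number of independent sources of uncertainty.

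## 1 Introduction

The safety of a black-box system $x^+=f(x,d)$ has to be assessed from sampled transitions. Wu, Wagner, Pan, Ong, Easwaran and Xue [1] compute barrier certificates from such data. With high confidence, their certificates satisfy nested statements such as
$$
\mathrm P_x\big[\mathrm P_d[\text{the barrier inequality holds at }(x,d)]\ge1-\alpha_2\big]\ge1-\alpha_1. \tag{1}
$$
They use one-to-one and one-to-many sampling, and neither scheme uses a disturbance twice. Their Remark 5 explains why. An earlier nested guarantee [2, Theorem 4] was derived from data in which all outer samples share the same inner samples, and the resulting dependence breaks the derivation.

This leaves open whether reuse damages the guarantee or only its proof. The question arises whenever a simulator replays seeds, a few recorded disturbances are applied at many states, or all trajectories are observed at the same instants. We answer it for every fixed pattern of reuse.

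Our contributions are the following.

1. For convex programs on a complete grid of samples, the failure probability is at most a sum of binomial tails, one per pool. Each tail has one more term than the classical scenario bound (Theorem 1). In particular, the shared samples of [2] do support a nested guarantee.
2. For an arbitrary sampling design, we give a capacity condition that is sufficient and, for parameters at most $1/2$, necessary up to constants in the worst case (Theorem 2). Sufficiency extends to non-convex programs solved to global optimality. We also identify the worst-case failure exponent (Theorem 3).
3. We show that, up to constants, a design controls the joint violation probability at a small level $\epsilon$ exactly when it controls all nested guarantees with $\alpha_1\alpha_2=\epsilon$ (Theorem 4). This is a converse, for designs, to the Markov step in [1].

**Related Work.** Classical scenario theory [3,4] and its a posteriori form [5] assume independent scenarios. So do the recent results on properties checked after the design stage [6] and on sharp bounds for ordered decision rules [7]. Our Lemma 1 is of this kind. It can also be deduced from [7, Theorem 1], and we claim no novelty for it. The innermost step in the proof of Theorem 1 is essentially [2, Theorem 3].

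Hypergraph models of shared samples come from learning with networked examples. Wang, Guo and Ramon [8] bound estimation errors through the fractional matching number, which is our capacity at $\alpha=(1,\dots,1)$. Example 3 shows that scenario risk can be quadratically smaller than this number suggests. High-arity learning and compression [9,10] concern the joint loss on complete grids. To our knowledge, these works give neither nested guarantees nor matching conditions for scenario programs on arbitrary designs.

Two of our tools are adapted from elsewhere. Deleting samples while retaining a support set is the idea behind [11] and the stable compression bound of [12]. Lemma 4 follows Janson's Laplace-transform argument [13,14].

**Notations.** We write $[n]=\{1,\dots,n\}$ and
$$B(n,r,\alpha)=\sum_{i=0}^{r}\binom ni\alpha^i(1-\alpha)^{n-i}.$$
Inequalities between vectors are coordinatewise. Probability and expectation over the data are $\mathrm P_{\mathbb S}$ and $\mathrm E_{\mathbb S}$.

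## 2 Preliminaries

This section defines sampling designs, states three problems, and recalls two facts from scenario optimization.

### 2.1 Problem Statement

Let $(\mathbb Y_l,\mathrm P_l)$, $l\in[k]$, be $k\ge2$ probability spaces with product $(\mathbb Y,\mathrm P)$. In [1] the two sources are the state and the disturbance. In [2] they are the input and time. *Pool* $l$ consists of $N_l$ draws $y_l^{(i)}\sim\mathrm P_l$, and all draws are independent.

A *design* is a set $G\subseteq[N_1]\times\dots\times[N_k]$ fixed before sampling. We regard $e\in G$ as an *edge* with the $k$ *vertices* $(l,e_l)$. Its scenario is $y^e=(y_1^{(e_1)},\dots,y_k^{(e_k)})$. Let $z^*$ solve
$$
\min_{z\in\mathcal Z\subseteq\mathbb R^m}c(z)\quad\text{s.t.}\quad g(z,y^e)\le0,\quad e\in G. \tag{2}
$$
The violation set of $z$ is $S(z)=\{y:g(z,y)>0\}$, and its joint risk is $V(z)=\mathrm P[S(z)]$.

**Definition 1.** Let $\alpha\in(0,1)^k$. For a measurable $S\subseteq\mathbb Y$, put $T_k(S)=S$ and
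$$
T_{l-1}(S)=\big\{(y_1,\dots,y_{l-1}):\ \mathrm P_l[\,y_l:(y_1,\dots,y_l)\in T_l(S)\,]>\alpha_l\big\}.
$$
The set $S$ is *$\alpha$-large* if $T_0(S)$ contains the empty tuple. A decision $z$ is *$\alpha$-certified* if $S(z)$ is not $\alpha$-large.

For $k=2$, being $\alpha$-certified is statement (1). An $\alpha$-large set has measure greater than $\prod_l\alpha_l$.

**Problem 1 (All-to-All Samples).** Bound the probability that $z^*$ is not $\alpha$-certified when $G$ is the complete grid.

**Problem 2 (Many-to-Many Samples).** Determine the designs for which every convex program in $m$ variables returns an $\alpha$-certified solution with confidence $1-\delta$.

**Problem 3 (Joint Risk).** Do the same for the requirement $V(z^*)\le\epsilon$.

### 2.2 Scenario Optimization

The first assumption is in force throughout.

**Assumption 1.** The cost and a fixed tie-break totally order $\mathcal Z$. For every finite list of scenarios, including the empty list, the feasible set has a least element. This element depends measurably on the list, and $g$ is jointly measurable.

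**Assumption 2.** The set $\mathcal Z$ is compact and convex, $c$ is linear, and $g$ is continuous and convex in $z$. Ties are broken lexicographically. Every finite list of scenarios leaves a feasible set with nonempty interior.

We call a program *convex* if it satisfies both assumptions. Let $F_m(G,\alpha)$ be the supremum of $\mathrm P_{\mathbb S}[z^*\text{ is not }\alpha\text{-certified}]$ over all sources and all convex programs in $m$ variables.

The *support size* $s$ is the least number of edges whose constraints alone yield $z^*$. Every subset of $G$ containing these edges also yields $z^*$.

Convex programs have $s\le m$. To see this, take the sets $\{z\in\mathcal Z:g(z,y^e)\le0\}$ together with the convex set of decisions strictly preceding $z^*$. Their intersection is empty, so by Helly's theorem at most $m+1$ of them have empty intersection. The last set must be among these, because the others all contain $z^*$.

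**Proposition 1 ([4]).** The solution of a convex program with $n\ge m$ i.i.d. scenarios satisfies $\mathrm P_{\mathbb S}[V(z^*)>t]\le B(n,m-1,t)$ for all $t\in(0,1)$. Equivalently, $V(z^*)$ is stochastically dominated by the $\mathrm{Beta}(m,n-m+1)$ law.

## 3 PAC Certification with All-to-All Samples

This section solves Problem 1. On a complete grid, each pool may be sized as though it were the only source of uncertainty. The proof is in Appendix A.1.

**Theorem 1 (PAC Certification on a Grid).** Let $G=[N_1]\times\dots\times[N_k]$ and $\alpha\in(0,1)^k$. Then
$$
F_m(G,\alpha)\le\sum_{l=1}^k B(N_l,m,\alpha_l).
$$
In particular, if $\beta_l\in(0,1)$ and $N_l\ge\frac2{\alpha_l}\big(\ln\frac1{\beta_l}+m\big)$ for every $l$, the solution of any convex program is $\alpha$-certified with confidence at least $1-\sum_l\beta_l$.

*Remark 1.* Theorem 1 applies to the linear program (12) of [2], provided its feasible sets have nonempty interior and ties are broken lexicographically. The objection of [1] to the derivation in [2] stands. Nevertheless, the same data yield (1), with overall confidence $1-\beta_1-\beta_2$ and no fresh samples.

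*Remark 2.* For $2\le m\le n$, minimax polynomial fitting to continuously distributed data attains equality in Proposition 1 [15]. Confining its variables to a large box changes the solution with arbitrarily small probability. Letting this program depend on source $l$ alone gives $F_m(G,\alpha)\ge B(N_l,m-1,\alpha_l)$ whenever $2\le m\le N_l$. Each summand in Theorem 1 is therefore within one binomial term of a lower bound.

## 4 PAC Certification with Many-to-Many Samples

Subsections 4.1 and 4.2 solve Problems 2 and 3 up to constants. Subsection 4.3 applies the results to barrier certificates.

### 4.1 PAC Certification for Problem 2

A *face* $\sigma$ is a nonempty subset of the vertices of an edge. Let $\alpha_\sigma$ be the product of $\alpha_l$ over the pools that $\sigma$ meets.

**Definition 2.** The *capacity* of $G$ at $\alpha\in(0,1]^k$ is
$$
\Phi_G(\alpha)=\max\Big\{\sum_{e\in G}\varphi_e:\ \varphi\ge0,\ \ \sum_{e\supseteq\sigma}\varphi_e\le\alpha_\sigma\ \text{ for every face }\sigma\Big\}. \tag{3}
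$$

For $k=2$ this is a maximum flow. Each state carries at most $\alpha_1$, each disturbance at most $\alpha_2$, and each simulated transition at most $\alpha_1\alpha_2$.

| Design | Capacity |
|---|---|
| One-to-one, $N$ pairs | $N\alpha_1\alpha_2$ |
| One-to-many, $N$ states with $M$ disturbances each | $\min\{N\alpha_1,\ NM\alpha_1\alpha_2\}$ |
| Biregular graph on $N$ states and $M$ disturbances | $\min\{N\alpha_1,\ M\alpha_2,\ \lvert G\rvert\alpha_1\alpha_2\}$ |

Rescaling a feasible $\varphi$ shows that
$$
\Phi_G(\alpha)\le\Phi_G(\alpha')\le\Phi_G(\alpha)\prod_l\frac{\alpha'_l}{\alpha_l}\qquad\text{for }\alpha\le\alpha'. \tag{4}
$$

For $\delta\in(0,1)$, put
$$
K(s)=(3^k-1)\Big(ks\ln4+\ln\frac1\delta\Big),\qquad c_k=\frac1{6k^32^k}.
$$
For two sources, $K(s)\le23s+8\ln(1/\delta)$.

The next theorem says that capacity plays the role that $N\alpha$ plays for independent scenarios. The proof is in Appendix A.3.

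**Theorem 2 (PAC Certification Based on Capacity).** Let $G$ be any design.

1. Under Assumption 1, with confidence at least $1-\delta$, the solution $z^*$ is $\alpha$-certified simultaneously for all $\alpha\in(0,1)^k$ with $\Phi_G(\alpha)\ge K(s)$. In particular, $\Phi_G(\alpha)\ge K(m)$ implies $F_m(G,\alpha)\le\delta$.
2. If $\alpha\in(0,\frac12]^k$ and $F_m(G,\alpha)\le\delta\le\frac12$, then $\Phi_G(\alpha)\ge c_k\big(m+\ln\frac1\delta\big)$.

At high confidence, the gap between the constants can be closed. Mark each vertex of pool $l$ independently with probability $\alpha_l$. Let $I_G(\alpha)$ be the probability that no edge has all its vertices marked, and put $\Lambda=-\ln I_G(\alpha)$. Lemma 5 shows that $\Lambda$ has the same order as $\Phi_G(\alpha)$ when $k$ is fixed and all $\alpha_l\le\frac12$. The following result is proved in Appendix A.4.

**Theorem 3 (Failure Exponent).** For every design and every $\alpha\in(0,1)^k$ with $\Lambda>m$,
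$$
e^{-\Lambda}\le F_m(G,\alpha)\le\frac{(e\Lambda/m)^{km}}{\prod_l(1-\alpha_l)^m}\,e^{-\Lambda}.
$$
Hence, for fixed $k$, we have $-\ln F_m(G,\alpha)=(1+o(1))\Lambda$ as $\Lambda/m\to\infty$, uniformly over designs and over $\alpha\in(0,\frac12]^k$.

### 4.2 PAC Certification for Problem 3

A violation set of measure $\epsilon$ can be spread over many scales, so that it is far from $\alpha$-large for each $\alpha$ with $\prod_l\alpha_l=\epsilon$. Treating the scales separately would lose logarithmic factors. No such loss occurs. Define
$$
\Psi_G(\epsilon)=\inf\Big\{\Phi_G(\alpha):\ \alpha\in(0,1]^k,\ \prod_l\alpha_l=\epsilon\Big\}.
$$
The proof of the next theorem is in Appendix A.5.

**Theorem 4 (PAC Certification of the Joint Risk).** Let $G$ be any design.

1. Under Assumption 1, with confidence at least $1-\delta$, we have $V(z^*)\le\epsilon$ for all $\epsilon\in(0,1)$ with $\Psi_G(\epsilon)\ge(4/3)^kK(s)$.
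2. Let $\epsilon\le2^{-k}$ and $\delta\le\frac12$. If $\mathrm P_{\mathbb S}[V(z^*)>\epsilon]\le\delta$ for all sources and all convex programs in $m$ variables, then $\Psi_G(\epsilon)\ge2^{-k}c_k\big(m+\ln\frac1\delta\big)$.

### 4.3 Application to Barrier Certificates

Let $\mathbb X$ be the safe set, and let $h(a,\cdot)$ be a template that is affine in $a$. Theorems 1 and 2 apply to both kinds of program in [1], with lexicographic tie-breaking and $m=\dim a+1$.

*Robust certificates.* Here $h\ge0$ on $\mathbb X$ and $h<0$ elsewhere. Take $z=(a,\xi)$ and
$$g=\gamma h(a,x)-\xi-h(a,f(x,d)),\qquad\gamma\in(0,1).$$
If $z^*$ is $(\alpha_1,\alpha_2)$-certified and $\xi^*=0$, then $\mathrm P_d[f(x,d)\in\mathbb X]\ge1-\alpha_2$ for at least a $1-\alpha_1$ fraction of states.

*Stochastic certificates.* Here $0\le h\le U$, and $h=1$ outside $\mathbb X$. Let each element of the second pool be a block of $L$ independent disturbances, where $L>U^2\ln2/(2\tau^2)$ and $\tau\in(0,1)$. Blocks may be shared between states according to any design. Take $z=(a,\lambda)$ and
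$$
g=\frac1L\sum_{t=1}^Lh(a,f(x,d_t))-h(a,x)-\lambda+\tau .
$$
At a state with $\mathrm E_d[h(a,f(x,d))]>h(a,x)+\lambda$, Hoeffding's inequality shows that a fresh block gives $g>0$ with probability greater than $\frac12$. Therefore, if $z^*$ is $(\alpha_1,\frac12)$-certified, at least a $1-\alpha_1$ fraction of states satisfy
$$
\mathrm P_d[f(x,d)\notin\mathbb X]\le\mathrm E_d[h(a^*,f(x,d))]\le h(a^*,x)+\lambda^*.
$$

*Remark 3.* The necessity statements concern the worst case over convex programs. A particular template, or a conclusion weaker than the barrier inequality, may need less data.

## 5 Examples

The following examples are calculations from the theorems, all with $k=2$.

**Example 1 (Sharing a pool).** The first benchmark in [1] has five decision variables, $\alpha_1=\alpha_2=0.05$ and $\delta=10^{-6}$. Its one-to-one method draws 15,053 states and as many disturbances. By Theorem 1, 781 states and 781 disturbances suffice, at the price of $781^2$ simulated transitions.

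A shared pool must still be large enough. The one-to-many method of [1] uses 45 disturbances per state. If all states shared the same 45, then (7) below would give $F_m\ge0.95^{45}>0.09$, however many states were drawn.

**Example 2 (Three resources).** Let $\alpha_1,\alpha_2,\delta\le\frac12$ and $R=m+\ln(1/\delta)$. Every design on $N$ states and $M$ disturbances satisfies
$$\Phi_G(\alpha)\le\min\{N\alpha_1,\ M\alpha_2,\ |G|\alpha_1\alpha_2\}.$$
By Theorem 2, achieving $F_m\le\delta$ requires order $R/\alpha_1$ states, $R/\alpha_2$ disturbances and $R/(\alpha_1\alpha_2)$ transitions.

Conversely, every biregular graph whose three counts are large enough multiples of these is valid. One such graph is a disjoint union of $\lceil1/\alpha_1\rceil\times\lceil1/\alpha_2\rceil$ grids. That graph could also be analyzed classically, since its components are i.i.d., but Theorem 2 needs no such decomposition. Without reuse of disturbances, $|G|\le M$, so the required number of disturbances grows by a factor of order $1/\alpha_1$.

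**Example 3 (A quadratic gain).** Take $n$ states with $n$ private disturbances each, together with $n$ further disturbances with $n$ private states each. The fractional matching number is $2n$. If $\alpha_1\alpha_2=\epsilon$, then $\max\{\alpha_1,\alpha_2\}\ge\sqrt\epsilon$, so
$$\Psi_G(\epsilon)\ge\min\{n\sqrt\epsilon,\ n^2\epsilon\}.$$
For convex programs, Theorem 4 gives $V(z^*)=O\big((R/n)^2\big)$ with confidence $1-\delta$. Either half of the design alone has $\Psi(\epsilon)\le n\epsilon$, so for $n\ge R$ it cannot guarantee better than order $R/n$.

## 6 Conclusion

Reusing samples is compatible with nested PAC guarantees. On complete grids the classical pool sizes suffice, and on arbitrary fixed designs a flow value determines the worst-case guarantee up to constants.

We have not determined whether the extra binomial term in Theorem 1 is needed. The constants in Theorems 2 and 4 are exponential in $k$, and the lower bounds concern scenario programs rather than all procedures. Designs chosen adaptively from the data are not covered.

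## Appendix A. Proofs of the Theorems

### A.1 The Proof of Theorem 1

**Lemma 1.** Let $z^*$ solve a convex program with i.i.d. scenarios $y_1,\dots,y_n\sim\mu$. Let $A(z)$ be sets of scenarios such that $\{(z,y):y\in A(z)\}$ is measurable. Then, for $\alpha\in(0,1)$,
$$
\mathrm P_{\mathbb S}\big[\mu(A(z^*))>\alpha\text{ and no }y_i\text{ lies in }A(z^*)\big]\le B(n,m,\alpha).
$$

*Proof.* The bound is trivial for $n\le m$, so let $n>m$. Denote the event in question by $D$.

**Step 1: Choice of a support set.** Call an $m$-subset $I\subseteq[n]$ *admissible* if its constraints alone yield $z^*$ and none of its scenarios lies in $A(z^*)$. Fix an order on the $m$-subsets, and let $E_I$ be the event that $I$ is the first admissible one. These events are disjoint. They cover $D$ because $s\le m$.

**Step 2: Comparison of conditional laws.** Condition on $y_I=(y_i)_{i\in I}$, and let $z$ be the solution for these scenarios. Let $C$ be the complement of $S(z)$, and put $C'=C\setminus A(z)$. The event $E_I$ forces the other $n-m$ scenarios into $C$, and $E_I\cap D$ forces them into $C'$. We may assume $\mu(C')>0$ and $\mu(A(z))>\alpha$, since otherwise $E_I\cap D$ has conditional probability zero.

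Replacing some scenarios outside $I$ by points of $C\cap A(z)$ preserves $E_I$. Indeed, the solution remains $z$, subsets containing a replaced scenario are inadmissible, and all other subsets keep their status.

A draw from $\mu(\cdot\mid C)$ can be obtained from a draw from $\mu(\cdot\mid C')$ by making such a replacement with probability $1-\mu(C')/\mu(C)$. Hence $E_I$ is at least as likely when the other scenarios are conditioned on $C$ as when they are conditioned on $C'$. It follows that
$$
\mathrm P_{\mathbb S}[E_I\cap D\mid y_I]\le\Big(\frac{\mu(C')}{\mu(C)}\Big)^{n-m}\mathrm P_{\mathbb S}[E_I\mid y_I]\le\chi(V(z))\,\mathrm P_{\mathbb S}[E_I\mid y_I],
$$
where $\chi(u)=\min\{1,(1-\alpha)/(1-u)\}^{n-m}$.

**Step 3: Integration.** Taking expectations and summing over $I$ gives $\mathrm P_{\mathbb S}[D]\le\mathrm E_{\mathbb S}[\chi(V(z^*))]$. Since $\chi$ is nondecreasing, Proposition 1 bounds this by
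$$
B(n,m-1,\alpha)+\int_0^\alpha m\binom nm u^{m-1}(1-\alpha)^{n-m}\,du=B(n,m,\alpha).\qquad\square
$$

*Proof of Theorem 1.* Let $D_l$ be the event that some tuple of samples from pools $1,\dots,l$ lies in $T_l(S(z^*))$. Then $D_0$ is the failure event. The event $D_k$ is impossible, because $z^*$ satisfies every constraint of the grid. So failure implies $D_{l-1}\setminus D_l$ for some $l$.

Fix $l$ and condition on all other pools. Maximizing $g$ over the samples of these pools turns (2) into a convex program with the $N_l$ i.i.d. scenarios of pool $l$. Let $A(z)$ consist of those $y_l$ that extend some sampled tuple from pools $1,\dots,l-1$ to an element of $T_l(S(z))$.

On $D_{l-1}$ we have $\mathrm P_l[A(z^*)]>\alpha_l$. Outside $D_l$, no sample of pool $l$ lies in $A(z^*)$. Lemma 1 gives $\mathrm P_{\mathbb S}[D_{l-1}\setminus D_l]\le B(N_l,m,\alpha_l)$, and summing over $l$ proves the first claim.

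The sample sizes follow from $B(n,m,\alpha)\le2^m(1-\alpha/2)^n\le2^me^{-n\alpha/2}$. $\square$

### A.2 Lemmas on General Designs

We say that a design *misses* $S$ if none of its scenarios lies in $S$.

**Lemma 2.** A design $G$ misses a fixed $\alpha$-large set $S$ with probability at most $I_G(\alpha)$.

*Proof.* Mark the vertices as in the definition of $I_G(\alpha)$, independently of the samples. Let $E_l$ be the event that no edge has both the tuple of its first $l$ samples in $T_l(S)$ and its last $k-l$ vertices marked. Then $E_k$ says that $G$ misses $S$, and $\Pr[E_0]=I_G(\alpha)$.

Condition on the samples of the pools before $l$ and on the marks of the pools after $l$. Consider the edges whose first $l-1$ samples form a tuple in $T_{l-1}(S)$ and whose last $k-l$ vertices are marked. Suppose they use $n$ distinct vertices of pool $l$. Then $E_{l-1}$ has conditional probability $(1-\alpha_l)^n$.

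The sample at each of these $n$ vertices independently completes a tuple in $T_l(S)$ with probability at least $\alpha_l$. So $E_l$ has conditional probability at most $(1-\alpha_l)^n$. Hence $\Pr[E_l]\le\Pr[E_{l-1}]$ for every $l$. $\square$

Let $H$ be a random set of vertices, independent of the samples, that contains each vertex of pool $l$ independently with probability $\theta_l$. Let $G[H]$ consist of the edges contained in $H$. For fixed $H$ and $S$, let $q_H(S)$ be the probability that $G[H]$ misses $S$, and put $\bar q(S)=\mathrm E_H[q_H(S)]$.

**Lemma 3.** Let $\theta\in(0,1)^k$ and $\pi=\prod_l(1-\theta_l)$. Then:

(a) $\mathrm E_{\mathbb S}\big[\pi^{2s}/\bar q(S(z^*))\big]\le1$;

(b) $F_m(G,\alpha)\le\pi^{-m}I_G(\theta_1\alpha_1,\dots,\theta_k\alpha_k)$.

*Proof.* Let $z_H$ be the solution obtained from the edges disjoint from $H$. We use two facts.

First, a smallest support set has at most $s$ vertices in each pool. Given the samples, $H$ avoids them with probability at least $\pi^s$, and then $z_H=z^*$.

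Second, $z_H=z^*$ implies that $G[H]$ misses $S(z_H)$. Given $H$ and the samples outside $H$, the latter event has probability $q_H(S(z_H))$.

For a convex program, these facts and Lemma 2 give
$$
\pi^m\,\mathrm P_{\mathbb S}[S(z^*)\text{ is }\alpha\text{-large}]\le\mathrm E_H\big[I_{G[H]}(\alpha)\big]=I_G(\theta_1\alpha_1,\dots,\theta_k\alpha_k).
$$
This is (b).

For (a), fix $\eta>0$. The second fact gives
$$
\mathrm E_{\mathbb S}\mathrm E_H\Big[\frac{1_{\{z_H=z^*\}}}{q_H(S(z^*))+\eta}\Big]\le1.
$$
For fixed samples, the first fact and the Cauchy–Schwarz inequality give
$$
\pi^{2s}\le\mathrm E_H\Big[\frac{1_{\{z_H=z^*\}}}{q_H(S(z^*))+\eta}\Big]\cdot\big(\bar q(S(z^*))+\eta\big).
$$
Divide by the last factor, take expectations, and let $\eta\downarrow0$. $\square$

**Lemma 4.** Let all $\theta_l$ equal $\theta\in(0,1]$. Let $W_e:\mathbb Y\to[0,\infty)$, $e\in G$, be measurable and vanish outside $S$. Suppose that for every face $\sigma$, with $J$ the set of pools it meets, and for every $(y_l)_{l\in J}$,
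$$
\int\sum_{e\supseteq\sigma}W_e(y)\prod_{l\notin J}\mathrm P_l(dy_l)\le1. \tag{5}
$$
Put $w=\sum_e\int W_e\,d\mathrm P$ and $b=(1+\theta)^k-\theta^k$. Then $\bar q(S)\le\exp(-\theta^kw/b)$.

*Proof.* **Step 1: Poissonization.** Suppose each vertex carries finitely many points of its source space. A *tuple* is an edge together with a choice of one point at each of its vertices. Then $\bar q(S)$ is the probability that no tuple lies in $S$ when each vertex independently carries one random point with probability $\theta$, and none otherwise.

Fix the points at all vertices but one, say in pool $l$. Either some tuple avoiding this vertex already lies in $S$, or the requirement is that this vertex has no point in a certain set, of measure $v$ say. The latter has probability $1-\theta v$. If the vertex instead carries a Poisson process of intensity $\theta\mathrm P_l$, the probability is $e^{-\theta v}\ge1-\theta v$.

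Replacing the vertices one at a time, it therefore suffices to prove the bound for independent Poisson processes.

**Step 2: Adding points.** Let $Q$ be the sum of $W_e(y)$ over all tuples $(e,y)$. It vanishes if no tuple lies in $S$. Let $\Delta_{e,y}$ be the increase of $Q$ when $y_l$ is added at the $l$-th vertex of $e$ for every $l$.

Classify the new tuples by the nonempty set $J$ of coordinates in which they use an added point. By (5),
$$
\mathrm E[\Delta_{e,y}]\le\sum_{\emptyset\ne J\subseteq[k]}\theta^{k-|J|}=b.
$$

**Step 3: The Laplace transform.** Put $\psi(t)=\mathrm E[e^{-tQ}]$. The multivariate Mecke formula [16, Theorem 4.4] gives
$$
-\psi'(t)=\theta^k\sum_e\int W_e(y)\,\mathrm E\big[e^{-tQ}e^{-t\Delta_{e,y}}\big]\,\mathrm P(dy).
$$
Both exponentials are bounded decreasing functions of the point configuration. Such functions of a Poisson process are nonnegatively correlated (Harris–FKG, [16, Theorem 20.4]). Together with Jensen's inequality, this yields
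$$-\psi'(t)\ge\theta^kw\,e^{-tb}\,\psi(t).$$
Dividing by $\psi$ and integrating over $(0,\infty)$ gives $\Pr[Q=0]\le\exp(-\theta^kw/b)$. $\square$

**Lemma 5.** For $\alpha\in(0,1)^k$ and $\Phi=\Phi_G(\alpha)$,
$$
I_G(\alpha/2)\le e^{-\Phi/(3^k-1)},\qquad\frac{\Phi}{2^k-1}\le\Lambda\le\frac{(2^k-1)\Phi}{1-\max_l\alpha_l}.
$$

*Proof.* Take uniform sources on $[0,1]$ and $S=\prod_l[0,\alpha_l]$, so that $\bar q(S)=I_G(\theta\alpha)$. For an optimal $\varphi$ in (3), the weights $W_e=\varphi_e1_S/\prod_l\alpha_l$ satisfy (5) with $w=\Phi$. Lemma 4 with $\theta=\frac12$ and $\theta=1$ gives the first two inequalities.

By linear programming duality, there are $\lambda_\sigma\ge0$ with $\sum_\sigma\lambda_\sigma\alpha_\sigma=\Phi$ and $\sum_{\sigma\subseteq e}\lambda_\sigma\ge1$ for every edge. Let $\mathcal C$ consist of the faces with $\lambda_\sigma\ge1/(2^k-1)$. Every edge contains a face in $\mathcal C$, and $\sum_{\sigma\in\mathcal C}\alpha_\sigma\le(2^k-1)\Phi$.

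The events "$\sigma$ is not fully marked" are decreasing. Harris's inequality therefore gives $I_G(\alpha)\ge\prod_{\sigma\in\mathcal C}(1-\alpha_\sigma)$. The last claim follows from $-\ln(1-t)\le t/(1-t)$. $\square$

### A.3 The Proof of Theorem 2

**Step 1: Sufficiency.** Take all $\theta_l=\frac12$. By Lemma 3(a) and Markov's inequality, with probability at least $1-\delta$,
$$
\bar q(S(z^*))>4^{-ks}\delta=\exp\big(-K(s)/(3^k-1)\big). \tag{6}
$$
By Lemmas 2 and 5, every $\alpha$-large set $S$ satisfies
$$\bar q(S)\le I_G(\alpha/2)\le\exp\big(-\Phi_G(\alpha)/(3^k-1)\big).$$
On the event (6), the set $S(z^*)$ is therefore not $\alpha$-large for any $\alpha$ with $\Phi_G(\alpha)\ge K(s)$. This proves part 1.

**Step 2: Necessity of the confidence term.** Take uniform sources on $[0,1]$, and choose $\alpha'_l\in(\alpha_l,1)$. Minimize $z_1$ over $[0,2]^m$ subject to $z_1\ge1_{S'}(y^e)$, where $S'=\prod_l[0,\alpha_l']$.

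With probability $I_G(\alpha')$ the design misses $S'$. In that case $z_1^*=0$, and $S(z^*)=S'$ is $\alpha$-large. Letting $\alpha'\downarrow\alpha$ gives, for every $\alpha\in(0,1)^k$,
$$
F_m(G,\alpha)\ge I_G(\alpha). \tag{7}
$$
Under the hypotheses of part 2, Lemma 5 now yields
$$
\ln(1/\delta)\le\Lambda\le2^{k+1}\Phi_G(\alpha). \tag{8}
$$

**Step 3: Necessity of the dimension term.** Put $n=\lfloor m/(2k)\rfloor$. We claim that
$$
n\le k^22^{k+1}\Phi_G(\alpha). \tag{9}
$$
Assume $n\ge1$, and again use uniform sources. Divide $[0,2\alpha_l)$ into $2n$ equal intervals, and attach a variable $u_{l,a}\in[0,1]$ to the $a$-th interval. Any remaining variables lie in $[0,1]$ and are unused.

Call $y$ *active* if $y_l<2\alpha_l$ for all $l$. An active scenario lying in the intervals $a_1,\dots,a_k$ imposes $\sum_lu_{l,a_l}\ge1$. Other scenarios impose nothing. Minimizing $\sum_{l,a}u_{l,a}$ gives a convex program.

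Choose a largest family of pairwise disjoint edges with active scenarios, and let $\nu$ be its size. Its $k\nu$ vertices meet every active edge. Setting the variables of their intervals to 1 and the others to 0 is therefore feasible, with cost at most $k\nu$. Hence at most $k^2\nu$ of the optimal $u_{l,a}$ are at least $1/k$.

If $k^2\nu<n$, then each source $l$ has more than $n$ intervals with $u_{l,a}<1/k$. Their union has length greater than $\alpha_l$. The product of these unions lies in $S(z^*)$, so $z^*$ is not $\alpha$-certified.

Let $\varphi_e$ be the probability that $e$ belongs to the chosen family. At most one chosen edge contains a given face, and this can happen only if every sample on that face is below its threshold $2\alpha_l$. So $\varphi$ is feasible in (3) at $2\alpha$. By (4),
$$\mathrm E_{\mathbb S}[\nu]\le\Phi_G(2\alpha)\le2^k\Phi_G(\alpha).$$
Markov's inequality gives $\frac12\ge F_m(G,\alpha)\ge1-k^22^k\Phi_G(\alpha)/n$, which is (9).

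**Step 4: Conclusion.** Since $\ln(1/\delta)\ge\ln2$, we have $m\le2kn+3k\ln(1/\delta)$. By (8), (9) and $k\ge2$,
$$
m+\ln(1/\delta)\le2^{k+1}(2k^3+3k+1)\,\Phi_G(\alpha)\le6k^32^k\,\Phi_G(\alpha).\qquad\square
$$

### A.4 The Proof of Theorem 3

The lower bound is (7). For the upper bound, put $\rho=1-m/\Lambda\in(0,1)$, and define $\theta_l\in(0,1)$ by $1-\theta_l\alpha_l=(1-\alpha_l)^\rho$. Then
$$
1-\theta_l=\frac{1-\alpha_l}{\alpha_l}\Big((1-\alpha_l)^{-(1-\rho)}-1\Big)\ge(1-\alpha_l)(1-\rho)=(1-\alpha_l)\frac m\Lambda .
$$

Conditioning on the marks outside pool $l$ shows that $I_G(\alpha)=\mathrm E[(1-\alpha_l)^{n_l}]$, where $n_l$ is a random integer whose law does not depend on $\alpha_l$. By Jensen's inequality, replacing $\alpha_l$ by $\theta_l\alpha_l$ gives a value at most $I_G(\alpha)^\rho$. Doing this for each pool in turn,
$$
I_G(\theta_1\alpha_1,\dots,\theta_k\alpha_k)\le e^{-\rho^k\Lambda}\le e^{km-\Lambda}.
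$$
Lemma 3(b) completes the proof. $\square$

### A.5 The Proof of Theorem 4

The idea is to let the flow in Lemma 4 vary from point to point of the violation set.

**Step 1: A local shape.** Let $\mathrm P[S]>\epsilon$. Let $r_l(y_1,\dots,y_l)$ be the measure of the section of $S$ over $(y_1,\dots,y_l)$, so that $r_0=\mathrm P[S]$ and $r_k=1_S$. Put $p_l=r_l/r_{l-1}$ where $r_{l-1}>0$, and $p_l=0$ elsewhere.

The function $p_l$ depends only on $y_1,\dots,y_l$. Its integral in $y_l$ is 1 if $r_{l-1}>0$, and 0 otherwise. Define
$$
\alpha_l(y)=\frac1{\max\{1,p_l(y)\}},\qquad W_e(y)=\varphi_e(\alpha(y))\prod_lp_l(y).
$$
Here $\varphi(\alpha)$ is the lexicographically least optimizer of (3). It is semialgebraic in $\alpha$, hence measurable. Each $W_e$ vanishes outside $S$.

**Step 2: Verification of (5).** For a face $\sigma$ meeting the pools in $J$,
$$
\sum_{e\supseteq\sigma}W_e(y)\le\prod_{l\in J}\alpha_l(y)\prod_{l\in[k]}p_l(y)\le\prod_{l\notin J}p_l(y).
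$$
Integrating out the variables $y_l$, $l\notin J$, in decreasing order of $l$ gives at most 1.

**Step 3: The total weight.** Any $\alpha\in(0,1]^k$ can be raised or lowered to a vector in $(0,1]^k$ with product $\epsilon$. By (4),
$$\Phi_G(\alpha)\ge\Psi_G(\epsilon)\min\Big\{1,\ \frac1\epsilon\prod_l\alpha_l\Big\}.$$
Wherever $\prod_lp_l$ is positive, it telescopes to $1/\mathrm P[S]$. At such points
$$\prod_l\alpha_l(y)=\mathrm P[S]\prod_l\min\{1,p_l\}\ge\epsilon\prod_l\min\{1,p_l\}.$$
Therefore
$$
w=\int\Phi_G(\alpha(y))\prod_lp_l\,d\mathrm P\ \ge\ \Psi_G(\epsilon)\int\prod_l\big(p_l\min\{1,p_l\}\big)\,d\mathrm P\ \ge\ \Big(\frac34\Big)^k\Psi_G(\epsilon).
$$
For the last inequality, integrate in the order $l=k,\dots,1$ and use $p\min\{1,p\}\ge p-\frac14$. The integral of $p_l$ equals 1 whenever the preceding factors are positive.

**Step 4: Sufficiency.** Lemma 4 with $\theta=\frac12$ shows that every set of measure greater than $\epsilon$ satisfies
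$$\bar q(S)\le\exp\big(-(3/4)^k\Psi_G(\epsilon)/(3^k-1)\big).$$
Comparing this with (6) proves part 1.

**Step 5: Necessity.** Let $\alpha\in(0,1]^k$ have product $\epsilon\le2^{-k}$. Replace each $\alpha_l$ by $\min\{\alpha_l,\frac12\}$. This reduces the product by a factor of at most $2^k$. Then raise the coordinates, keeping them at most $\frac12$, until the product is again $\epsilon$, and call the result $\alpha'$. By (4), $\Phi_G(\alpha')\le2^k\Phi_G(\alpha)$.

Every $\alpha'$-large set has measure greater than $\epsilon$, so the hypothesis of part 2 gives $F_m(G,\alpha')\le\delta$. Theorem 2 yields
$$\Phi_G(\alpha)\ge2^{-k}c_k\Big(m+\ln\frac1\delta\Big).$$
Taking the infimum over $\alpha$ proves part 2. $\square$
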